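\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The value of central spectrum management in near-far DSL binders: dynamic FDM and the prisoner's dilemma threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much rate is lost when the modems of a DSL binder choose their spectra without a central manager and without exchanging messages. Crosstalk is treated as noise. We assume that the $N$ lines are ordered from near to far, that signal to noise ratios and the ratios of far signals to near crosstalk do not increase with frequency, and that each modem knows one profile which gives all its outgoing crosstalk couplings up to a factor $\kappa$. We add a spectral floor to dynamic frequency division multiplexing (DFDM). Started from silence, the resulting algorithm reaches every point of the centralized rate region within $D+\log_2(2\kappa N)$ bit/s/Hz per line, apart from measurement error and an arbitrarily small step size. The index $D$ is zero below a crosstalk threshold, which for two identical lines at high SNR is the prisoner's dilemma threshold of Laufer, Leshem and Messer. If the lines share one band and crosstalk is at most 90 dB above the noise, the bound can be replaced by $D+\log_2\kappa+5.54$ for any number of lines. Conversely, for $N\ge3$, every autonomous protocol with finite measurement accuracy loses at least $\max\{D/36-4,(\log_2\kappa)/6-2\}$ on some such binder. Fixed margin iterative water-filling and the original DFDM have unbounded loss even for two lines with $D=0$ and $\kappa=1$.
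\end{abstract}

\section{Introduction}

Dynamic spectrum management (DSM) reduces the crosstalk between digital subscriber lines (DSL) by shaping the power spectral density (PSD) of each transmitter. At DSM level 2 a center knows all the channels and chooses all the spectra. The resulting rate region is the one computed by optimal spectrum management (OSM) \cite{osm}, a problem that is NP-hard in general \cite{luozhang}. At level 1 each modem knows its own line and its own target rate, measures its noise, and decides alone. Level 1 requires no exchange of data between competing operators. A basic question is therefore how much of the level 2 region it can reach.

The standard level 1 algorithm is iterative water-filling (IWF) \cite{yu}, in particular its fixed margin version (FM-IWF). Laufer, Leshem and Messer \cite{llm} identified two ways in which it fails. The first is a prisoner's dilemma. Two identical lines with crosstalk coefficient $h$ both prefer frequency division to the IWF equilibrium once $h$ exceeds
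\begin{equation}\label{hlim}
h_{\lim1}=\frac{\sqrt{1+\mathrm{SNR}}-1}{\mathrm{SNR}}\sim \mathrm{SNR}^{-1/2}.
\end{equation}
The second is the near-far problem. A short line, which they call the bully, drowns a long line that it cannot hear. For this case they studied dynamic FDM (DFDM), in which a polite bully uses only the frequencies above a cutoff and keeps the cutoff as high as its target allows. They bounded the rate region of DFDM for two users and two flat bands. On measured channels DFDM came close to OSM upstream, but was slightly worse than FM-IWF at some downstream operating points.

Here we bound the loss of level 1 relative to level 2 from both sides, for any number of lines and for frequency selective channels. The channels are the near-far binders of Definition \ref{def:binder}: the lines are ordered, the relevant gain ratios are monotone in frequency, and each modem knows its outgoing couplings up to a factor $\kappa$. The class contains the usual model of upstream transmission with arbitrary line lengths. The two phenomena of \cite{llm} turn out to be linked through an index $D\ge0$, which measures how far the binder lies above an $N$-line version of the threshold (\ref{hlim}). All losses below are in bit/s/Hz of each line's own band.
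\begin{itemize}
\item Let a modem transmit below its cutoff as well, at the level that puts its nominal crosstalk at the noise floor. Then one parameter per line describes the whole OSM region within $D+\log_2(2\kappa N)$, and the region has an approximate closed form (Theorem \ref{thm:closed}).
\item The term $\log_2 N$ can be replaced by a constant plus a term that is doubly logarithmic in the ratio of the bandwidths and triply logarithmic in the crosstalk to noise ratio (Theorem \ref{thm:large}).
\item Starting from silence, the modems find suitable parameters by themselves, in finitely many updates and in any order. Only the measurement error and the step size are added to the loss (Theorem \ref{thm:main}).
\item With finite measurement accuracy, no autonomous protocol avoids a worst-case loss linear in $\log_2\kappa$ and, for $N\ge3$, linear in $D$. This includes protocols that signal through crosstalk (Theorem \ref{thm:converse}).
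\end{itemize}
Thus, for fixed $N\ge3$ and $\kappa$, a central manager is worth a bounded number of bits below the threshold, however severe the near-far imbalance. Above the threshold its worst-case value grows linearly with the excess in dB.

Most theory on level 1 concerns the uniqueness and convergence of IWF \cite{luopang,scutari,pang}. Autonomous spectrum balancing \cite{asb}, selective IWF \cite{siw} and power pricing \cite{noam} improve on IWF in simulations, but we know of no worst-case comparison of these methods with the whole OSM region. The guarantees of \cite{bistritz} are asymptotic and concern channel assignment under random fading. The randomized schedulers of \cite{chaporkar} are optimal in the limit, but rely on links noticing one another, which a bully need not do. Geng et al.\ \cite{geng} show that power control comes within $\log_2(3N)$ bits of capacity on a flat channel. They use full channel knowledge and a condition that fails when a far line is drowned. Kao and Sabharwal \cite{kao} study two users who know only some of the gains of a flat channel, and identify knowledge of the outgoing interference as essential.

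Several of our ingredients are known. The cutoff is that of DFDM, due to Leshem (see \cite{llm}). The floor is a form of the reference PSD of upstream power back-off \cite{jacobsen}, and its level is the one used for private messages by Etkin, Tse and Wang \cite{etw}. Sorting frequencies by a ratio of rates appears in two-user FDM bargaining \cite{leshemzehavi}, and monotone iteration from zero power appears in \cite{yates}. What is new is that a floor and one cutoff per line serve all victims simultaneously, that very few lines ever need a cutoff, and that the threshold limits all protocols.

Section \ref{sec:model} defines the model. Section \ref{sec:pd} gives the lower bounds. Section \ref{sec:nf} describes the rate region of a near-far binder, and Section \ref{sec:alg} presents the distributed algorithm. Section \ref{sec:comp} compares it with FM-IWF and the original DFDM. Two calculations are deferred to the appendices.

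\section{The interference game on a near-far binder}\label{sec:model}

There are $N\ge2$ lines. We place the bands of the band plan end to end in increasing order, and let line $j$ use $B_j=[0,W_j]$, where $W_1\ge\dots\ge W_N>0$. Logarithms are to base 2, $u^+=\max\{u,0\}$ and $\log^+u=\log\max\{u,1\}$. All functions are measurable. Integrals without limits are over $[0,W_1]$.

Let $p_j$, $h_j$ and $n_j$ be the transmit PSD, the direct channel and the noise PSD of line $j$. Let $h_{ij}$ be the crosstalk channel from line $j$ into line $i$. Put
\[
q_j=\frac{|h_j|^2p_j}{n_j},\qquad \chi_{ij}=\frac{|h_{ij}|^2n_j}{|h_j|^2n_i},\qquad I_i=1+\sum_{j\ne i}\chi_{ij}q_j .
\]
The payoff of line $j$ is
\[
C^j(q)=\int r_j\,df,\qquad r_j=\log\left(1+\frac{q_j}{I_j}\right).
\]
A PSD mask imposes $0\le q_j\le Q_j$, where $Q_j$ is bounded, positive on $B_j$ and zero elsewhere. The \emph{OSM region} $\cR$ is the set of vectors $R\ge0$ such that some admissible $q$ has $C^j(q)\ge R_j$ for all $j$. A coding gap $\Gamma$ is included by replacing $Q_j$ with $Q_j/\Gamma$ and $\chi_{ij}$ with $\Gamma\chi_{ij}$.

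\begin{definition}\label{def:binder}
A \emph{near-far binder} with spread $\kappa\ge1$ is a channel together with nominal couplings $\chi_j(f)\in(0,1]$ such that, with $X_j=\chi_jQ_j$, the following hold.
\begin{itemize}
\item[(A1)] $\chi_j\le\chi_{ij}\le\kappa\chi_j$ on $B_j$ for all $i\neq j$.
\item[(A2)] $X_1\ge X_2\ge\dots\ge X_N$ at every frequency.
\item[(A3)] Each $Q_j$ is nonincreasing, and for $i<j$ the ratio $Q_j/X_i$ is nonincreasing on $B_i$.
\end{itemize}
Its \emph{dilemma index} is
\[
D=\max_j\frac1{W_j}\int_{B_j}d_j\,df,\qquad d_j=\log^+\Big(N\chi_j\max_{i\ne j}X_i\Big).
\]
\end{definition}

We write $x_j=\chi_jq_j$ for the nominal crosstalk to noise ratio caused by line $j$, so that $0\le x_j\le X_j$. Condition (A3) says that the lines weaken, and the near-far imbalance worsens, as the frequency grows.

The main example is a uniform cable with co-located receivers and line lengths $l_1\le\dots\le l_N$. At physical frequency $\nu>0$ the usual far-end crosstalk model gives $Q_j=M(\nu)e^{-l_j\alpha(\nu)}$ on $B_j$ and $\chi_{ij}=K\nu^2\min\{l_i,l_j\}$. Suppose that the mask to noise ratio $M$ is nonincreasing, the attenuation $\alpha$ is nondecreasing, and $K\nu^2l_1\le1$. Then (A1)--(A3) hold with $\chi_j=K\nu^2l_1$ and $\kappa=l_N/l_1$. This covers upstream transmission. It also covers downstream transmission from a central office and remote terminals to one cluster of customers.

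For $N$ identical flat lines with coupling $h$ we have $D=\log^+(Nh^2Q)$. In the symmetric game of \cite{llm}, $N=2$ and each of the two bands has $Q=\mathrm{SNR}/2$. Then $D=0$ exactly when $h\le\mathrm{SNR}^{-1/2}$, which is the high SNR form of (\ref{hlim}).

\begin{definition}
Fix an accuracy $\eps>0$. A \emph{measurement} by modem $j$ is any function $\hat I_j$ with $I_j\le\hat I_j\le(1+\eps)I_j$. In an \emph{autonomous protocol} each modem chooses an admissible spectrum in each time slot. It may use its own $Q_j$ and $\chi_j$, its own target $T_j$, its earlier measurements, agreed constants and shared random bits. The protocol \emph{supports} $T$ if, whatever the measurement errors, the lower limit of the expected time average of $C^j$ is at least $T_j$ for all $j$. It has \emph{gap} $\Delta\ge0$ on a set of binders if, on each of them and for each $R\in\cR$, it supports the targets $T_j=(R_j-\Delta W_j)^+$.
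\end{definition}

Our upper bounds are stated for masks. The next claim transfers them to other constraints.

\begin{claim}\label{cl:clip}
Let $q_j\ge0$ be any spectra on the bands $B_j$, and let $q_j'=\min\{q_j,Q_j\}$. Then $C^j(q)\le C^j(q')+\int_{B_j}\log^+(q_j/Q_j)\,df$.
\end{claim}
\begin{IEEEproof}
Clipping does not increase any $I_j$, and $\log(1+uv)\le\log(1+u)+\log v$ for $u\ge0$ and $v\ge1$.
\end{IEEEproof}

We shall use the familiar inequality
\begin{equation}\label{eta}
\log^+u\le\eta u\quad(u\ge0),\qquad \eta=\frac{\log e}{e}<0.531 .
\end{equation}
Suppose that line $j$ has a total power limit $P_j$ instead of a mask, and let $Q_j$ correspond to the flat PSD $P_j/W_j$. Then $\int_{B_j}q_j/Q_j\le W_j$, so the central manager gains at most $\eta$ bit/s/Hz over $\cR$. Similarly, if the true mask limit has ripple and lies between $Q_j$ and $\gamma Q_j$, the manager gains at most $\log\gamma$.

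Both the upper and the lower bounds use the fact that each frequency has at most one bully.

\begin{claim}\label{cl:bully}
Assume (A1), and fix a frequency and admissible powers. There are an index $b$, a number $z$ with $1\le z\le\max\{1,x_b\}$, and shares $0\le y_j\le\min\{1,X_j\}$ with $\sum_jy_j\le2$, such that
\[
\frac{q_b}{I_b}\le\frac{y_bz}{\chi_b},\qquad \frac{q_j}{I_j}\le\frac{y_j}{\chi_jz}\quad(j\ne b).
\]
\end{claim}
\begin{IEEEproof}
Let $b$ be the first index that maximizes $x_j$, and let $J=1+\sum_{j\ne b}x_j$. Put $z=\max\{1,x_b/J\}$ and $y_b=\min\{1,x_b/J\}$, and put $y_j=x_j/J$ for $j\ne b$. The bounds on $z$ and on the shares are immediate. By (A1), $I_b\ge J$, and $y_bz=x_b/J$ gives the first inequality. For $j\ne b$ we have $x_j\le\min\{J,x_b\}$. Hence $I_j\ge J+x_b-x_j\ge\max\{J,x_b\}=Jz$, which gives the second.
\end{IEEEproof}

\section{The prisoner's dilemma as a limit on distributed coordination}\label{sec:pd}

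Above the threshold, a bully at full power removes the entire rate of its neighbors on the frequencies it takes. The neighbors then want it to take little bandwidth, which means its best and lowest frequencies. A far line wants the opposite. The right compromise depends on the far line, which nobody can hear. Part (a) of the next theorem makes this precise. Parts (b) and (c) show that the dependence on $\kappa$ and some assumption like (A3) are also needed.

\begin{theorem}\label{thm:converse}
Fix $\eps>0$. In each of the following cases there is a pair of channels, with all $W_j=1$, on which every autonomous protocol has at least the stated gap.
\begin{itemize}
\item[(a)] For $N\ge3$ and $u>0$: near-far binders with $\kappa=1$ and $D=u$, and gap $u/36-4$.
\item[(b)] For $N\ge2$ and $\kappa\ge1$: near-far binders with spread $\kappa$ and $D=0$, and gap $(\log\kappa)/6-2$.
\item[(c)] For $N\ge2$ and $k>0$: channels with $\kappa=1$ and $D=0$ that are required to satisfy only (A1) and (A2), and gap $k/6-2$.
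\end{itemize}
\end{theorem}

\begin{IEEEproof}
We prove (a) here. Parts (b) and (c) are proved in Appendix \ref{app:A}. We may assume $u\ge144$.

\emph{The two binders.} All couplings equal $\chi=2^{-c}$. Put $c'=c-\log N$, and take $c$ so large that $c'\ge3u$ and $2^{3u-c}\le\eps$. A triple denotes a function that is constant on each third of $[0,1]$. Let $v=(2u,u,0)$. Line 1 has $X_1=2^{c'+v}$. The $n=N-2$ neighbors $2,\dots,N-1$ have $X_j=2^v/N$. The far line $N$ has
\[
\log Q_N=(u,0,-u)\ \text{ in binder A},\qquad \log Q_N=(3u,2u,0)\ \text{ in binder B}.
\]
Since $X_N\le2^{3u-c}\le1/N$, (A2) holds. All $Q_j$ and $X_j$ with $j<N$ are proportional to $2^v$. The function $\log Q_N-v$ equals $(-u,-u,-u)$ or $(u,u,0)$, so (A3) holds. We have $d_1=0$ and $d_j=v$ for $j>1$, so $D=u$. The two values of $\log^+Q_N$ are $s_A=(u,0,0)$ and $s_B=(3u,2u,0)$, and their average is $v$.

\emph{What a central manager achieves.} The manager uses two modes. In the shared mode $x_1=1$, the neighbors have $x_j=1/N$, and $q_N=Q_N$. Then every $I_j\le3$. Hence line 1, each neighbor and the far line obtain at least $c$, $c'$ and $\log^+Q_N$ respectively, each reduced by $\log3$. In the exclusive mode only line 1 transmits, and it obtains at least $c+c'+v$.

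In binder A, use the exclusive mode on the middle third. In binder B, use it on half of the first third and half of the last third. Use the shared mode elsewhere. In both binders $\cR$ then contains a vector with
\begin{equation}\label{targets}
R_1=c+\frac{c'+u}3-\log3,\qquad R_2=\dots=R_{N-1}=\frac{2c'}3-\log3 .
\end{equation}
Its last coordinate is $R_A=u/3-\log3$ in binder A and $R_B=7u/6-\log3$ in binder B.

\emph{The binders cannot be told apart.} Run a protocol with gap $\Delta$ on both binders, with the targets derived from these vectors and with the same random bits. For $j<N$, let $I_j^0$ be the value of $I_j$ without the contribution of line $N$. Since $I_j^0\le I_j\le I_j^0+\eps$, the function $(1+\eps)I_j^0$ is a valid measurement. With these measurements, lines $1,\dots,N-1$ have the same data in both runs. By induction on the slot they transmit the same spectra.

\emph{A pointwise bound.} Fix a slot and a frequency, and let $r_A$ and $r_B$ be the values of $r_N$ in the two runs. Take $r_1,\dots,r_{N-1}$ from run A. We claim that
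\begin{equation}\label{pointwise}
r_1+\frac1n\sum_{j=2}^{N-1}r_j+\frac{r_A+r_B}2\le c+c'+v+2+\log7 .
\end{equation}
Apply Claim \ref{cl:bully} to lines $1,\dots,N-1$ alone. Removing line $N$ can only raise their rates. Put $t=\log z$. The average of $y_j/\chi$ over the neighbors is at most $2^{c+1}/n\le6\cdot2^{c'}$. The far line has $I_N\ge1+x_b\ge z$.

Suppose that $b=1$, so that $0\le t\le c'+v$. Then $r_1\le1+c+t$. By concavity the average rate of the neighbors is at most $\log7+(c'-t)^+$. Also $r_A\le1+(s_A-t)^+$, and likewise for $r_B$. The function
\[
t+(c'-t)^++\tfrac12(s_A-t)^++\tfrac12(s_B-t)^+
\]
is convex in $t$, and it equals $c'+v$ at both $t=0$ and $t=c'+v$. This gives (\ref{pointwise}).

Suppose instead that $b$ is a neighbor, so that $t\le v\le c$. Then $r_1\le1+c-t$, the average rate of the neighbors is at most $\log7+c'+t$, and $(r_A+r_B)/2\le1+v$. Again (\ref{pointwise}) follows.

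Finally, average (\ref{pointwise}) over frequency, time and the random bits. Both runs meet their targets, so by (\ref{targets})
\[
c+c'+\frac{13u}{12}-3\log3-3\Delta\le c+c'+u+2+\log7 .
\]
Hence $\Delta\ge u/36-4$.
\end{IEEEproof}

The proof remains valid if lines $1,\dots,N-1$ may exchange arbitrary messages. It also shows that the factor $N$ in the definition of $d_j$ is needed. Without that factor, the binders above would have index zero whenever $N\ge2^{2u}$.

\section{The near-far problem with $N$ lines}\label{sec:nf}

Throughout this section the channel is a near-far binder. We restrict modem $j$ to the following \emph{polite spectra}, indexed by $\tau\in[0,2]$:
\begin{equation}\label{ladder}
q_j^\tau(f)=\begin{cases}
\min\{Q_j,\tau/\chi_j\}, & \tau\le1,\\
\min\{Q_j,1/\chi_j\}, & \tau>1,\ f\le(2-\tau)W_j,\\
Q_j, & \tau>1,\ f>(2-\tau)W_j .
\end{cases}
\end{equation}
As $\tau$ grows, the modem first raises a floor until its nominal crosstalk reaches the noise level. It then uses its full mask above a cutoff that moves down from the top of its band. The spectrum is pointwise nondecreasing in $\tau$, and it depends only on the modem's own data.

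\subsection{A closed form for the rate region}

Put $g_j=\log^+X_j$ and $s_j=\log^+Q_j$. For $i\ne j$ put
\[
a_{i\to j}=\begin{cases}\min\{g_i,s_j\}, & i<j,\\ g_i, & i>j .\end{cases}
\]
Roughly, $g_i$ is what line $i$ gains by passing from the floor to its full mask, and $a_{i\to j}$ is what this costs line $j$. Both $g_j$ and $a_{i\to j}$ vanish outside $B_j$. For floors $\lambda_j\in[1/N,1]$ and cutoffs $\phi_j\in[0,W_j]$, define $m_j=\log^+\min\{Q_j,\lambda_j/\chi_j\}$ and
\begin{equation}\label{F}
F_j(\lambda,\phi)=\int m_j\,df+\int_{f>\phi_j}g_j\,df-\sum_{i\ne j}\int_{f>\phi_i}a_{i\to j}\,df .
\end{equation}

\begin{theorem}\label{thm:closed}
Consider a near-far binder, and let $\lambda=(1,\dots,1)$. For every $R\in\cR$ there are cutoffs $\phi$ such that
\[
R_j\le F_j(\lambda,\phi)+(1+D)W_j\quad\text{for all }j .
\]
Conversely, for all cutoffs $\phi$ there are polite spectra such that
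\[
C^j\ge F_j(\lambda,\phi)-W_j\log(1+\kappa(N-1))\quad\text{for all }j .
\]
Hence for every $R\in\cR$ some polite spectra achieve $C^j\ge R_j-\Delta_1W_j$ for all $j$, where
\[
\Delta_1=D+1+\log(1+\kappa(N-1))\le D+\log(2\kappa N).
\]
\end{theorem}

The proof consists of three claims. The first says that, for a given gain, the top of the band is the cheapest place for every victim at once. This is why a bully does not need to know its victims.

\begin{claim}\label{cl:top}
Let $0\le\theta(f)\le1$, and let $\phi_i$ satisfy $\int_{f>\phi_i}g_i=\int\theta g_i$. Then $\int_{f>\phi_i}a_{i\to j}\le\int\theta a_{i\to j}$ for every $j\ne i$.
\end{claim}
\begin{IEEEproof}
We first show that $\rho=a_{i\to j}/g_i$ is nonincreasing on the set $\{g_i>0\}$. For $i>j$ it equals 1. Let $i<j$, and let $f<f'$ lie in this set. If $s_j(f')=0$ then $\rho(f')=0$. Otherwise $s_j(f)\ge s_j(f')>0$, and at both points
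\[
\rho=\frac{s_j}{\max\{s_j,g_i\}}=\frac{s_j}{s_j+\log^+(X_i/Q_j)} .
\]
By (A3), $\rho(f)\ge\rho(f')$.

It follows that there is a constant $\rho_0\in[0,1]$ such that $a_{i\to j}\ge\rho_0g_i$ for $f\le\phi_i$ and $a_{i\to j}\le\rho_0g_i$ for $f>\phi_i$. Where $g_i=0$, both sides vanish. Therefore
\[
\int(\theta-\one_{f>\phi_i})\,a_{i\to j}\,df\ge\rho_0\int(\theta-\one_{f>\phi_i})\,g_i\,df=0 .
\]
\end{IEEEproof}

\begin{claim}\label{cl:outer}
Let $q$ be admissible, with shares $y_j(f)$ as in Claim \ref{cl:bully}, and let $\lambda\in[1/N,1]^N$. There are cutoffs $\phi$ such that $\sum_j\int_{f>\phi_j}g_j\le\int g_1$ and
\[
C^j(q)\le F_j(\lambda,\phi)+(1+D)W_j+\int_{B_j}\log^+\frac{y_j}{\lambda_j}\,df\quad\text{for all }j .
\]
\end{claim}
\begin{IEEEproof}
At each frequency take $b$ and $z$ from Claim \ref{cl:bully}. Since $0\le\log z\le g_b$, we can write $\log z=\theta_bg_b$ with $\theta_b\in[0,1]$. We take $\theta_b=0$ if $g_b=0$, and we put $\theta_i=0$ for $i\ne b$.

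Fix $j$ and $f\in B_j$, and let $U=\min\{Q_j,\lambda_j/\chi_j\}$. Since $y_j\le X_j$, we have $y_j/\chi_j\le U\max\{1,y_j/\lambda_j\}$. Using $\log(1+w)\le1+\log^+w$ we obtain
\[
r_j\le1+\log^+\frac{y_j}{\lambda_j}+\begin{cases}m_j+\theta_jg_j, & j=b,\\ (m_j-\theta_bg_b)^+, & j\ne b .\end{cases}
\]
In the second case,
\[
(m_j-\theta_bg_b)^+=m_j-\min\{m_j,\theta_bg_b\}\le m_j-\theta_b\min\{m_j,g_b\}.
\]
We next show that, for $j\neq b$ and $g_b>0$,
\begin{equation}\label{dj}
\min\{m_j,g_b\}\ge a_{b\to j}-d_j .
\end{equation}
If $X_j\le\lambda_j$, then $X_j\le1<X_b$, so $j>b$ by (A2). Also $m_j=s_j$, so the left side of (\ref{dj}) equals $a_{b\to j}$. If $X_j>\lambda_j$, then $m_j\ge\log(1/(N\chi_j))$, and
\[
a_{b\to j}-\min\{m_j,g_b\}\le(g_b-m_j)^+\le\log^+(N\chi_jX_b)\le d_j .
\]
This proves (\ref{dj}). Consequently, everywhere on $B_j$,
\begin{equation}\label{linear}
r_j\le1+d_j+\log^+\frac{y_j}{\lambda_j}+m_j+\theta_jg_j-\sum_{i\ne j}\theta_ia_{i\to j}.
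\end{equation}
By continuity we can choose $\phi_i\in[0,W_i]$ with $\int_{f>\phi_i}g_i=\int\theta_ig_i$. Integrating (\ref{linear}) over $B_j$ and applying Claim \ref{cl:top} gives the bound on $C^j$. Finally, $\sum_i\theta_ig_i\le g_1$ by (A2).
\end{IEEEproof}

\begin{claim}\label{cl:inner}
Let $\lambda\in[1/N,1]^N$, let $\phi$ be cutoffs, and let $L$ be the number of lines with $\phi_j<W_j$. Give these lines the parameter $\tau_j=2-\phi_j/W_j$, and give the other lines $\tau_j=\lambda_j$. Then the polite spectra satisfy
\[
C^j\ge F_j(\lambda,\phi)-W_j\log\Lambda,\qquad \Lambda=1+\kappa\min\Big\{N-1,\ L+\sum_i\lambda_i\Big\}.
\]
\end{claim}
\begin{IEEEproof}
Fix $j$ and $f\in B_j$. Write $\one_i=\one_{f>\phi_i}$, and define $Z\ge1$ by $\log Z=\max_{i\ne j}g_i\one_i$. Every line $i\ne j$ has $x_i\le Z$, and a line with $\phi_i=W_i$ has $x_i\le\lambda_i$. By (A1), $I_j\le\Lambda Z$.

Let $\sigma=\log^+q_j$. We claim that
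\[
m_j+g_j\one_j\le\sigma\le s_j .
\]
The upper bound is the mask. If $g_j\one_j=0$, the lower bound holds because $q_j\ge\min\{Q_j,\lambda_j/\chi_j\}$. Otherwise $q_j=X_j/\chi_j$, and $m_j\le\log(1/\chi_j)$ because $\chi_j\le1$.

Since $1+w/\Lambda\ge\max\{1,w\}/\Lambda$ for $w\ge0$, we obtain
\[
r_j+\log\Lambda\ge\log^+\frac{q_j}{Z}=\sigma-\min\{\sigma,\log Z\}\ge m_j+g_j\one_j-\sum_{i\ne j}\min\{s_j,g_i\}\one_i .
\]
Now use $\min\{s_j,g_i\}\le a_{i\to j}$ and integrate over $B_j$.
\end{IEEEproof}

Theorem \ref{thm:closed} follows from Claims \ref{cl:outer} and \ref{cl:inner} with all $\lambda_j=1$, since $y_j\le1$.

\subsection{Binders with many lines}

The term $\log N$ arises because all the lines may put their crosstalk at the noise level together. To remove it we give the lines floors with a small sum. A line that uses a cutoff has its floor at 1, so we must also show that few lines need a cutoff. Put
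\[
E=\frac1{W_N}\int\log^+X_1\,df .
\]

\begin{theorem}\label{thm:large}
Consider a near-far binder. For every $R\in\cR$ some polite spectra achieve $C^j\ge R_j-\Delta_2W_j$ for all $j$, where
\[
\Delta_2=D+2+\eta+\log\left(1+\kappa\Big(3+2\ln\frac{W_1}{W_N}+\lfloor\log(1+E)\rfloor\Big)\right).
\]
At most $\log(1+E)$ of these spectra have $\tau_j>1$.
\end{theorem}

For example, suppose that the bands are equal and $X_1\le10^9$. Then $E<30$, at most four lines need a cutoff, and $\Delta_2<D+\log\kappa+5.54$ for every $N$.

\begin{IEEEproof}
Let $q$ achieve $R$, with shares $y_j(f)$. Choose
\[
\lambda_j=\max\Big\{\frac1N,\ \frac1{W_j}\int_{B_j}y_j\,df\Big\}\in[1/N,1].
\]
By (\ref{eta}), $\int_{B_j}\log^+(y_j/\lambda_j)\le\eta W_j$. If $f\in B_j$ then $W_j\ge\max\{f,W_N\}$. Since the shares sum to at most 2,
\begin{equation}\label{sumlambda}
\sum_j\lambda_j\le1+\int_0^{W_1}\frac{2\,df}{\max\{f,W_N\}}=3+2\ln\frac{W_1}{W_N}.
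\end{equation}
Claim \ref{cl:outer} gives cutoffs $\phi$ with
\begin{equation}\label{step}
R_j\le F_j(\lambda,\phi)+(1+\eta+D)W_j .
\end{equation}
Their gains $G_j=\int_{f>\phi_j}g_j$ satisfy $\sum_jG_j\le EW_N$.

We now reduce the gains, working from the farthest line to the nearest. Each line gives up one bit/s/Hz, together with everything it has received from the reductions of the farther lines. Formally, set $S_{N+1}=0$, and for $j=N,\dots,1$ set
\[
G_j'=(G_j-W_j-S_{j+1})^+,\qquad S_j=S_{j+1}+G_j-G_j' .
\]
Choose $\phi_j'\in[\phi_j,W_j]$ with $\int_{f>\phi_j'}g_j=G_j'$, taking $\phi_j'=W_j$ when $G_j'=0$.

Consider the effect on (\ref{F}). Line $j$ loses $G_j-G_j'\le W_j+S_{j+1}$ of its own gain. The cost imposed on it by the lines $i<j$ does not increase. The cost imposed by the lines $i>j$ falls by exactly $S_{j+1}$, because $a_{i\to j}=g_i$ for those lines. Hence
\begin{equation}\label{prune}
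F_j(\lambda,\phi')\ge F_j(\lambda,\phi)-W_j .
\end{equation}

Let $L$ be the number of lines with $G_j'>0$. For such a line $S_j=2S_{j+1}+W_j$, and therefore $S_j+W_N\ge2(S_{j+1}+W_N)$. For every other line $S_j\ge S_{j+1}$. It follows that
\[
2^LW_N\le S_1+W_N\le\sum_jG_j+W_N\le(1+E)W_N .
\]
Thus $L\le\lfloor\log(1+E)\rfloor$. Apply Claim \ref{cl:inner} to $(\lambda,\phi')$, and combine it with (\ref{sumlambda}), (\ref{step}) and (\ref{prune}).
\end{IEEEproof}

\section{The dynamic FDM algorithm with a floor}\label{sec:alg}

The parameters in Section \ref{sec:nf} were chosen with knowledge of the whole binder. We now show that the modems can find suitable parameters by themselves. Table \ref{tab:alg} gives the algorithm, which has a step size $\delta>0$. A modem does not need to know $N$, its position in the order, or the gains and targets of the other lines.

\begin{table}[htbp]
\centering
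\caption{DFDM with a floor, as run by modem $j$}\label{tab:alg}
\begin{tabular}{|p{0.85\textwidth}|}
\hline
1. Start silent, with $\tau_j=0$. Always transmit the spectrum $q_j^{\tau_j}$ of (\ref{ladder}).\\
2. Take a measurement $\hat I_j$, and let $\hat C(\tau)=\int\log(1+q_j^\tau/\hat I_j)\,df$.\\
3. If $\hat C(\tau_j)\ge T_j$, keep $\tau_j$.\\
4. Otherwise raise $\tau_j$ to the least $\tau$ with $\hat C(\tau)\ge T_j+\delta W_j$, or to 2 if there is none.\\
5. Return to step 2 at any later time.\\
\hline
\end{tabular}
\end{table}

The function $\hat C$ is nondecreasing, and it is continuous by dominated convergence. Step 4 is therefore a well defined search in one variable.

\begin{theorem}\label{thm:main}
Consider a near-far binder, and let
\[
\Delta=\min\{\Delta_1,\Delta_2\}+\delta+\log(1+\eps).
\]
Suppose that, for some $R\in\cR$, the targets satisfy $0\le T_j\le(R_j-\Delta W_j)^+$ for all $j$. Let every modem run the algorithm of Table \ref{tab:alg} from silence. The modems may act in any order or simultaneously, provided that each returns to step 2 infinitely often. Then modem $j$ changes its spectrum at most
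\[
\frac1{\delta W_j}\int\log(1+Q_j)\,df
\]
times, and the final spectra satisfy $C^j\ge T_j$ for all $j$.
\end{theorem}

\begin{IEEEproof}
By Theorems \ref{thm:closed} and \ref{thm:large} there are parameters $\tau^*$ whose polite spectra achieve
\begin{equation}\label{witness}
C^j\ge T_j+(\delta+\log(1+\eps))W_j\quad\text{whenever }T_j>0 .
\end{equation}
A modem with $T_j=0$ stays silent.

We show by induction that $\tau_j\le\tau_j^*$ for all $j$ at all times. This holds at the start. Suppose that it holds when a modem $j$ with $T_j>0$ takes a measurement. The polite spectra are nondecreasing in $\tau$, so $\hat I_j\le(1+\eps)I_j^*$, where $I_j^*$ is the value of $I_j$ at $\tau^*$. By (\ref{witness}), $\hat C(\tau_j^*)\ge T_j+\delta W_j$. Hence, if step 4 is executed, its search succeeds with a value of at most $\tau_j^*$.

When modem $j$ changes its spectrum from $q$ to $q'\ge q$, the estimate $\hat C$ increases by more than $\delta W_j$. Since $\hat I_j\ge1$,
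\[
\int\log\frac{1+q'}{1+q}\,df\ge\int\log\frac{\hat I_j+q'}{\hat I_j+q}\,df>\delta W_j .
\]
The quantity $\int\log(1+q_j)$ starts at zero and never exceeds $\int\log(1+Q_j)$. This bounds the number of changes.

After the last change in the binder, every modem measures again. It must find $\hat C(\tau_j)\ge T_j$, since otherwise it would change its spectrum. Because $I_j\le\hat I_j$, its true rate is at least $T_j$.
\end{IEEEproof}

The proof uses only (\ref{witness}). The algorithm therefore meets every target vector that polite spectra can meet with this small margin, even when the loss on the given binder is much smaller than our bounds.

We can now compare the two sides. Fix $N\ge3$, $\kappa\ge1$, $D_0\ge0$ and $\eps>0$. Let $\Delta^*$ be the infimum of the gaps of autonomous protocols on the set of all $N$-line near-far binders with spread $\kappa$ and $D\le D_0$. Theorems \ref{thm:converse} and \ref{thm:main} give
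\[
\max\Big\{\frac{D_0}{36}-4,\ \frac{\log\kappa}6-2\Big\}\le\Delta^*\le D_0+\log\kappa+\log\big(2N(1+\eps)\big).
\]
For fixed $N$ and $\eps$, the worst-case value of central management is thus of order $D_0+\log\kappa$ as this quantity grows, and DFDM with a floor attains this order.

\section{Comparison with FM-IWF and the original DFDM}\label{sec:comp}

Neither of the two algorithms compared in \cite{llm} has a bounded gap, even on the simplest binders. Both are defined under total power limits, which in the examples below read $\int q_j/Q_j\le1$. Let $k\ge2$, $N=2$ and $W_1=W_2=1$. Let both couplings equal $\chi=2^{-2k}$, and let line 1 have the flat channel $Q_1=2^{3k}$. We consider two choices for line 2.
\begin{itemize}
\item In binder I, $Q_2=2^k$ on the lower half of the band and $Q_2=1$ on the upper half.
\item In binder II, $Q_2=2^k$ on the whole band.
\end{itemize}
Both are near-far binders with $\kappa=1$ and $D=0$. By Theorem \ref{thm:main} and Claim \ref{cl:clip}, the algorithm of Table \ref{tab:alg} loses at most $2.54+\delta+\log(1+\eps)$ on them, for every $k$.

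At a fixed point of FM-IWF, line 1 water-fills over the whole band. At a fixed point of the original DFDM, line 1 is silent below its cutoff. It water-fills its full power above the cutoff, because the cutoff is continuous and maximal.

\begin{claim}\label{cl:old}
In binder I there is $R\in\cR$ such that a fixed point of FM-IWF can have $C^j\ge R_j-\Delta$ for both lines only if $\Delta\ge k/6-3$. In binder II the same holds for the original DFDM, with $\Delta\ge k/2-4$.
\end{claim}

The proof is in Appendix \ref{app:B}. FM-IWF fails because it spreads the bully's extra power over the frequencies that the far line needs. The original DFDM fails because it leaves unused the rate that the bully could obtain below the noise floor of the far line.

\section{Conclusions}

On near-far binders, modems that adjust one floor and one cutoff reach the whole centralized rate region within an explicit gap, without exchanging messages. For fixed $N$ and $\kappa$, the gap is independent of the SNR and of the near-far imbalance as long as the binder is below the prisoner's dilemma threshold. For three or more lines, the linear growth of the gap above that threshold is unavoidable in the worst case.

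The results have limits. The benchmark is the OSM region, not the Shannon capacity region. The constants are worst-case bounds of a few bits, so they are informative at high spectral efficiency, and we have not tested the algorithm on measured channels. The lower bound does not say that every binder with $D>0$ is hard. Theorem \ref{thm:main} concerns a start from silence and says nothing about recovery from infeasible targets. Finally, as in \cite{llm}, politeness is an agreed rule, and we do not show that it is in a bully's own interest.

\appendices

\section{Proof of Theorem \ref{thm:converse}, parts (b) and (c)}\label{app:A}

In part (b) put $k=\log\kappa$. In both parts we may assume $k\ge12$. All nominal couplings equal $\chi=2^{-c}$, where $N\chi2^k\le\min\{1,\eps\}$. Line 1 has $X_1=2^k$. The other lines have a common $Q_j\le2^k$, specified below, and lines $3,\dots,N$ have target zero. Then (A2) holds and $D=0$.

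The total crosstalk into line 1 is at most $\min\{1,\eps\}$, so the constant $1+\eps$ is always a valid measurement for it. In each pair below line 1 has the same data and the same target. With the same random bits, it therefore transmits the same spectra in both runs. We write $r_A$ and $r_B$ for the values of $r_2$ in the two runs. In the central allocations, line 2 uses its full mask and lines $3,\dots,N$ are silent.

\emph{Part (b).} Let $Q_2=2^k$. All true couplings equal $\chi$, except that $\chi_{21}=\kappa\chi$ in binder A. Conditions (A1) and (A3) hold. In binder B, the choice $x_1=1$ achieves $(R_1,R_2)=(c-1,k-1)$. In binder A, choosing $x_1=2^{-k}$ on half of the band and $x_1=2^k$ on the other half achieves $(c-1,k/2-1)$.

At any slot and frequency,
\[
r_1+r_A+r_B\le\log(1+2^cx_1)+\log\Big(1+\frac{2^k}{1+2^kx_1}\Big)+\log\Big(1+\frac{2^k}{1+x_1}\Big).
\]
Write $t=\log x_1$. Apart from an additive 1 each, the three terms are at most
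\begin{itemize}
\item $c-k$, $k$ and $k$ when $t\le-k$;
\item $c+t$, $-t$ and $k$ when $-k\le t\le0$;
\item $c+t$, $0$ and $k-t$ when $0\le t\le k$.
\end{itemize}
The sum is therefore at most $c+k+3$. Averaging gives $c+3k/2-3-3\Delta\le c+k+3$, that is, $\Delta\ge k/6-2$.

\emph{Part (c).} All true couplings equal $\chi$. Let $Q_2=2^k$ on one half of the band and $Q_2=1$ on the other. The good half is the lower one in channel A and the upper one in channel B. Choosing $x_1=1$ on the good half and $x_1=2^k$ on the other half achieves $(c+k/2-1,\ k/2-1)$ in both channels.

At any slot and frequency, let $t=\log^+x_1$. Then $r_1\le1+c+t$. One of $r_A$ and $r_B$ is at most $1+k-t$, and the other is at most 1. The sum is again at most $c+k+3$, and the same averaging gives $\Delta\ge k/6-2$. \hfill$\blacksquare$

\section{Proof of Claim \ref{cl:old}}\label{app:B}

Put $w=q_2/Q_2$. Since $\int w\le1$, concavity gives $\int\log(1+w)\le1$. Wherever line 1 water-fills at level $\mu$, we have $q_1=(\mu-1-\chi q_2)^+$. There $I_2+\chi^2q_2\ge\chi\mu$. Since $I_2\ge1$ and $\chi^2Q_2\le1$, this implies $I_2(1+w)\ge\chi\mu$. Hence, at those frequencies,
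\begin{equation}\label{wf}
r_2\le\log\Big(1+\frac{Q_2}{\chi\mu}\Big)+2\log(1+w).
\end{equation}

\emph{Binder I.} Choosing $q_2=Q_2$, with $x_1=1$ on the lower half and $x_1=2^k$ on the upper half, achieves $R=(5k/2-1,\ k/2-1)$. We may assume $0\le\Delta\le k/2-1$. Under FM-IWF, $C^1\le\log^+\mu$, so $\log(\chi\mu)\ge k/2-1-\Delta\ge0$. By (\ref{wf}),
\[
\frac k2-1-\Delta\le C^2\le3+\frac12\Big(\frac k2+1+\Delta\Big).
\]
This gives $\Delta\ge k/6-3$.

\emph{Binder II.} Choosing $q_2=Q_2$ and $x_1=1$ achieves $R=(2k-1,\ k-1)$. We may assume $\Delta<k$. Let line 1 use a fraction $\beta>0$ of the band. Then
\[
2k-1-\Delta\le C^1\le\beta\log\Big(1+\frac{2^{3k}}\beta\Big)\le3k\beta+1 .
\]
Line 1 uses its full power, so $\mu\ge2^{3k}$ and $Q_2/(\chi\mu)\le1$. We apply (\ref{wf}) above the cutoff, and $r_2\le k+\log(1+w)$ below it. This yields
\[
k-1-\Delta\le C^2\le(1-\beta)k+3 .
\]
Eliminating $\beta$ gives $\Delta\ge k/2-7/2$. \hfill$\blacksquare$

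\end{document}
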